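\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3.2cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title[Identification under Ambiguity]{A Short Proof of Identification in First Price Auctions with Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit first-price auctions whose bidders have maxmin preferences and constant relative risk aversion. Aryal and Kim (2015) show that the bid distributions for two numbers of bidders determine the valuation distribution, the distortion caused by ambiguity, and the risk aversion coefficient. We give a simpler, self-contained proof. With a suitable index for bidders, equilibrium bids solve a linear differential equation with known constant coefficients. The difference of two such equations expresses the index as an integral of bid quantiles, and all three primitives can be read from it. The proof uses no densities and does not need the slope of the bidding strategy at the lowest value.
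\end{abstract}
\maketitle

\section{Introduction}

We revisit the question of what first-price bids reveal when bidders are risk averse and unsure of the distribution of their rivals' values. \citet[Proposition 3]{AK}, henceforth AK, answer it for bidders with the maxmin preferences of \citet{GS} and constant relative risk aversion (CRRA). If participation is exogenous, two bid distributions identify the valuation distribution $F_0$, the function $D$ that turns true probabilities into worst-case ones, and the CRRA coefficient $\theta$. We simplify the proof of this result in two ways. First, we remove its analysis of the bidding strategy and the bid densities at the lowest value. Second, we replace its first-order condition, which involves $\theta$, $D$, $D'$ and a bid density, by the equation
\[
B'=(n-1)(V-B)
\]
between value $V$ and bid $B$ in an auction with $n$ bidders. This equation follows directly from two incentive constraints.

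Identification by inverting a first-order condition goes back to \citet{GPV00}. \citet{GPV09} identify risk aversion by matching value quantiles across auctions with different numbers of bidders, and \citet{GG} turn that comparison into a formula for the CRRA coefficient. Under ambiguity there is one more unknown function. AK therefore begin by finding $\theta$ from the bid densities at the lower end of the support, and only then match quantiles to obtain $D$ and $F_0$.

We keep the matching of quantiles but postpone $\theta$ to the end. Bidding depends on $D$ and $\theta$ only through $D^{1/(1-\theta)}$, and we use the logarithm of this function as the bidder's type. In that variable the equilibrium condition has no unknown coefficient, and one subtraction recovers the variable itself from the bids. Because $D$ vanishes to first order at zero, $\theta$ is then given by the order to which $D^{1/(1-\theta)}$ vanishes there.

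Several ingredients are borrowed. Absorbing CRRA utility into a power of the winning probability is a textbook device \citep[Chapter 4]{Krishna}, and the overlap between risk aversion and probability weighting is discussed by \citet{GHP} and \citet{AT}. Squeezing an increment between two incentive constraints is the argument of \citet{Myerson}. \citet{LL} and \citet{LW} avoid bid densities by integrating the quantile first-order condition in models without ambiguity. Closest to AK are \citet{GZ}, who use variation in the number of bidders to separate valuations from beliefs, and \citet{AGKZ}, the later journal treatment of the ambiguity model.\footnote{We had access only to the abstracts of these two papers. Our step-by-step comparison is therefore with AK, and we claim no priority for the fact that $F_0$ can be recovered without knowing $\theta$. AK also credit a 2013 paper of Grundl and Zhu with similar, independent results.}

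Section \ref{sec:model} contains the model and the entire proof. Section \ref{sec:discussion} compares it with the proof of AK, and Section \ref{sec:conclusion} concludes.

\section{Model And Identification}\label{sec:model}

One object is sold to $n\ge2$ bidders by first-price auction, with no reserve price. Private values are independent draws from $F_0$, whose support is a compact interval $[\underline v,\overline v]$. The winner obtains utility $u(v-b)$ from value $v$ and bid $b\le v$, and the losers obtain zero. Observed covariates, if any, are held fixed.

\begin{assumption}\label{a:meu}
Bidders rank bids by their lowest expected utility over $F\in\Gamma$, with rivals' values drawn independently from $F$. The set $\Gamma$ consists of continuous distributions that are strictly increasing on their common support $[\underline v,\overline v]$. It contains $F_0$ and has a pointwise smallest member $F^*$.
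\end{assumption}

\begin{assumption}\label{a:exo}
$F_0$, $\Gamma$ and $u$ are the same for every $n$.
\end{assumption}

\begin{assumption}\label{a:crra}
$u(w)=w^{1-\theta}/(1-\theta)$ for some $\theta\in[0,1)$.
\end{assumption}

\noindent Write $v_\gamma:=F_0^{-1}(\gamma)$ and $D(\gamma):=F^*(v_\gamma)$. Then $D$ is a continuous, strictly increasing map of $[0,1]$ onto itself, and $D(\gamma)\le\gamma$.

\begin{assumption}\label{a:slope}
There is $c>0$ such that $D(\gamma)\ge c\gamma$ for all small $\gamma>0$.
\end{assumption}

\noindent The model of AK satisfies all four conditions. Their Assumptions 1--5 imply our first three. Our fourth follows from the property $D'(0)>0$, which they state after their equation (3) and which comes from their restriction to densities that vanish nowhere. Example \ref{ex} shows that it cannot be omitted.

As in AK, bids come from a symmetric equilibrium with a strictly increasing strategy $\beta_n$, and $G(\cdot|n)$ denotes their distribution. We assume no smoothness of $\beta_n$. It is bounded, being monotone on a compact interval. Fix $n_1<n_2$, and put $m_j:=n_j-1$ for $j=1,2$.

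We index the bidder at quantile $\gamma$ by
\begin{equation}\label{eq:index}
s=\sigma(\gamma):=\frac{\log D(\gamma)}{1-\theta}.
\end{equation}
The map $\sigma$ is a continuous increasing bijection from $(0,1]$ to $(-\infty,0]$. Let $V(s):=v_{\sigma^{-1}(s)}$ be the value of type $s$, which is continuous in $s$, and let $B_j(s):=\beta_{n_j}(V(s))$ be her bid. Neither $\sigma$ nor $V$ depends on $j$.

If type $s$ submits the bid of type $t$, her worst-case probability of winning is $F^*(V(t))^{m_j}=e^{(1-\theta)m_jt}$. Her payoff is therefore $u\big([V(s)-B_j(t)]e^{m_jt}\big)$. Since $u$ is strictly increasing, equilibrium requires
\begin{equation}\label{eq:ic}
[V(s)-B_j(t)]\,e^{m_jt}\le[V(s)-B_j(s)]\,e^{m_js}\qquad\text{for all }s,t\le0.
\end{equation}
(If $B_j(t)>V(s)$, the inequality holds because its left side is negative.)

\begin{lemma}\label{lem}
Under Assumptions \ref{a:meu}--\ref{a:crra}, $B_j$ is continuously differentiable on $(-\infty,0]$, and
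\begin{equation}\label{eq:ode}
B_j'=m_j\,(V-B_j)>0.
\end{equation}
\end{lemma}

\begin{proof}
Drop $j$ and put $R:=e^{m(s-t)}$. Inequality \eqref{eq:ic}, and the same inequality with $s$ and $t$ exchanged, rearrange to
\[
(1-R)\,[V(s)-B(s)]\;\le\;B(t)-B(s)\;\le\;(1-R)\,[V(t)-B(s)].
\]
Divide by $t-s$ and let $t\to s$ from either side. Both bounds tend to $m[V(s)-B(s)]$, which is thus the derivative and is continuous. For $t<s$, both $B(t)-B(s)$ and $1-R$ are negative, so the left inequality gives $V(s)>B(s)$.
\end{proof}

\noindent In particular, $b_j(\gamma):=B_j(\sigma(\gamma))=\beta_{n_j}(v_\gamma)$ is continuous and strictly increasing on $(0,1]$. It is the quantile function of $G(\cdot|n_j)$, so the econometrician knows it.

\begin{proposition}[Aryal and Kim]\label{prop}
Under Assumptions \ref{a:meu}--\ref{a:slope}, the two distributions $G(\cdot|n_1)$ and $G(\cdot|n_2)$ identify $F_0$, $D$ and $\theta$.
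\end{proposition}

\begin{proof}
By \eqref{eq:ode}, the function $e^{m_2s}(B_2-B_1)$ has derivative $(m_2-m_1)e^{m_2s}(V-B_1)>0$. It tends to zero as $s\to-\infty$, since bids are bounded. Hence $B_2>B_1$.

Subtracting the two equations \eqref{eq:ode}, each divided by its $m_j$, eliminates $V$:
\[
B_1'/m_1-B_2'/m_2=B_2-B_1.
\]
Divide by the right side, integrate over $s\in[\sigma(\gamma),0]$, and substitute $s=\sigma(x)$ to get\footnote{This is a Riemann--Stieltjes integral of a continuous function against a difference of increasing functions. The substitution needs no smoothness, because $\sigma$ matches the partitions of $[\gamma,1]$ with those of $[\sigma(\gamma),0]$.}
\begin{equation}\label{eq:main}
\sigma(\gamma)=-\int_\gamma^1\frac{d\big[b_1(x)/m_1-b_2(x)/m_2\big]}{b_2(x)-b_1(x)},\qquad 0<\gamma\le1.
\end{equation}
Thus $\sigma$ is identified. So are $B_1=b_1\circ\sigma^{-1}$, then $V=B_1+B_1'/m_1$, and then the quantile function $v_\gamma=V(\sigma(\gamma))$ of $F_0$.

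Finally, $c\gamma\le D(\gamma)\le\gamma$ near zero gives $\log D(\gamma)=\log\gamma+O(1)$. By \eqref{eq:index},
\begin{equation}\label{eq:theta}
1-\theta=\lim_{\gamma\downarrow0}\frac{\log\gamma}{\sigma(\gamma)}
\qquad\text{and}\qquad
D=e^{(1-\theta)\sigma}.
\end{equation}
This identifies $\theta$ and $D$.
\end{proof}

\noindent Variation in competition reveals the valuations and the combined effect $\sigma$ of risk and ambiguity. Assumption \ref{a:slope} enters only in the last step, to separate the two effects. The formulas hold in every strictly increasing symmetric equilibrium, so no uniqueness theorem is needed.

\section{Discussion}\label{sec:discussion}

The proof of AK has two stages. The first rests on their Lemma 1, which gives the boundary slope $\beta_n'(\underline v)=(n-1)/(n-\theta)$ and for which they refer to \citet{MR} and \citet{GPV09}. They convert the ratio of two such slopes into a ratio of bid densities at the lowest bid and solve for $\theta$. The second stage writes the first-order condition in terms of $H=D/D'$ and the bid densities, matches quantiles, solves for $H$, and integrates $1/H$.

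Our proof has no counterpart to the first stage. When everything is smooth, $\sigma'=1/[(1-\theta)H]$ and \eqref{eq:main} is the integrated form of their second stage. That stage therefore never needed the value of $\theta$, and once it is done $\theta$ follows from the elementary limit \eqref{eq:theta}. Using $s$ as the variable also removes $H$ and the densities, and lets Lemma \ref{lem} prove the only differentiability that is used. The first two sentences of the proof of Proposition \ref{prop} set up the check that our denominator is nonzero, a point that AK leave implicit for theirs.

The following example illustrates the formulas and shows that some condition on $D$ is indispensable.

\begin{example}\label{ex}
Let $F_0$ be uniform on $[0,1]$. For any $\theta\in[0,1/2]$, let $F^*(v)=v^{2(1-\theta)}$, and let $\Gamma$ be the set of mixtures of $F_0$ and $F^*$. If rivals bid $kv$, a bid $b\le\min\{k,v\}$ yields $u\big((v-b)(b/k)^{2(n-1)}\big)$, and a bid above $k$ only raises the price. Hence
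\[
\beta_n(v)=\frac{2n-2}{2n-1}\,v
\]
is an equilibrium for each of these values of $\theta$. With $n_1=2$ and $n_2=3$ we have $b_1(\gamma)=2\gamma/3$ and $b_2(\gamma)=4\gamma/5$. Formula \eqref{eq:main} gives $\sigma(\gamma)=2\log\gamma$, so $B_1(s)=\tfrac23e^{s/2}$ and $v_\gamma=\gamma$.

All these structures generate the same bids and satisfy Assumptions \ref{a:meu}--\ref{a:crra}. Their distributions are even continuously differentiable, with densities positive on $(0,1]$, so positivity almost everywhere cannot replace Assumption \ref{a:slope}. That assumption holds only for $\theta=1/2$, which is the value returned by \eqref{eq:theta}.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have proved the identification theorem of AK from the bidders' incentive constraints alone. Indexed by $\sigma$, bids solve a linear equation. Two such equations give $\sigma$ and the valuations, and the behavior of $\sigma$ near zero separates risk aversion from ambiguity.

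Estimation is a natural next step. Formula \eqref{eq:main} involves only bid quantiles and suggests a plug-in estimator of $D^{1/(1-\theta)}$. Its denominator vanishes as $\gamma\downarrow0$, which is where \eqref{eq:theta} finds $\theta$, so the sampling theory would need separate study.

\begin{thebibliography}{99}

\bibitem[Armantier and Treich(2009)]{AT}
Armantier, O., and N. Treich (2009): ``Star-Shaped Probability Weighting Functions and Overbidding in First-Price Auctions,'' \emph{Economics Letters}, 104, 83--85.

\bibitem[Aryal et~al.(2018)]{AGKZ}
Aryal, G., S. Grundl, D.-H. Kim, and Y. Zhu (2018): ``Empirical Relevance of Ambiguity in First-Price Auctions,'' \emph{Journal of Econometrics}, 204, 189--206.

\bibitem[Aryal and Kim(2015)]{AK}
Aryal, G., and D.-H. Kim (2015): ``Empirical Relevance of Ambiguity in First Price Auction Models,'' arXiv:1504.02516.

\bibitem[Gilboa and Schmeidler(1989)]{GS}
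Gilboa, I., and D. Schmeidler (1989): ``Maxmin Expected Utility with Non-Unique Prior,'' \emph{Journal of Mathematical Economics}, 18, 141--153.

\bibitem[Gimenes and Guerre(2020)]{GG}
Gimenes, N., and E. Guerre (2020): ``Quantile Regression Methods for First-Price Auctions,'' arXiv:1909.05542.

\bibitem[Goeree et~al.(2002)]{GHP}
Goeree, J. K., C. A. Holt, and T. R. Palfrey (2002): ``Quantal Response Equilibrium and Overbidding in Private-Value Auctions,'' \emph{Journal of Economic Theory}, 104, 247--272.

\bibitem[Grundl and Zhu(2015)]{GZ}
Grundl, S., and Y. Zhu (2015): ``Identification of First-Price Auctions with Biased Beliefs,'' Finance and Economics Discussion Series 2015-056, Federal Reserve Board.

\bibitem[Guerre et~al.(2000)]{GPV00}
Guerre, E., I. Perrigne, and Q. Vuong (2000): ``Optimal Nonparametric Estimation of First-Price Auctions,'' \emph{Econometrica}, 68, 525--574.

\bibitem[Guerre et~al.(2009)]{GPV09}
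Guerre, E., I. Perrigne, and Q. Vuong (2009): ``Nonparametric Identification of Risk Aversion in First-Price Auctions under Exclusion Restrictions,'' \emph{Econometrica}, 77, 1193--1227.

\bibitem[Krishna(2009)]{Krishna}
Krishna, V. (2009): \emph{Auction Theory}, 2nd ed., Academic Press.

\bibitem[Liu and Luo(2017)]{LL}
Liu, N., and Y. Luo (2017): ``A Nonparametric Test for Comparing Valuation Distributions in First-Price Auctions,'' \emph{International Economic Review}, 58, 857--888.

\bibitem[Luo and Wan(2018)]{LW}
Luo, Y., and Y. Wan (2018): ``Integrated-Quantile-Based Estimation for First-Price Auction Models,'' \emph{Journal of Business \& Economic Statistics}, 36, 173--180.

\bibitem[Maskin and Riley(1984)]{MR}
Maskin, E., and J. Riley (1984): ``Optimal Auctions with Risk Averse Buyers,'' \emph{Econometrica}, 52, 1473--1518.

\bibitem[Myerson(1981)]{Myerson}
Myerson, R. B. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.

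\end{thebibliography}
\end{document}
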